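# Wireless Power Transfer with an Unknown Population: Lindahl Implementation under Silence and False Names

Claude

*Autonomous unpublished manuscript*

**Abstract**—Power broadcast by an energy transmitter (ET) reaches every nearby energy user (EU), whether or not he pays. Zhang, Huang, and Zhang gave an efficient, truthful, voluntary, and budget-balanced scheme for this public good, provided that the ET knows the number of EUs and each EU has one identity. We remove both provisos in their model, which has at least two EUs, quasi-linear payoffs, strictly concave differentiable utilities, and a convex cost. When identities are authentic and a bound on utilities is known, one extra bit from the ET makes participation weakly dominant and every pure subgame perfect equilibrium outcome a Lindahl allocation. If nothing is added to the participation phase, no two-phase scheme achieves this. When EUs may also use arbitrarily many false names, we give a parameter-free mechanism that is balanced at every message profile, has a pure Nash equilibrium, and yields a Lindahl allocation almost surely in every correlated equilibrium with integrable payoffs. This mechanism is discontinuous and has non-compact message sets. If the ET can forge identities too, we prove that balance at every profile is incompatible with full implementation on all instances, and we give mechanisms that succeed once either requirement is relaxed.

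**Index Terms**—Wireless power transfer, public goods, voluntary participation, false names, Lindahl allocation, correlated equilibrium.

## 1 Introduction

### 1.1 Motivation

In wireless power transfer (WPT), one ET radiates power on several channels and many EUs harvest it. The ET cannot stop an EU from harvesting, and she does not know what the power is worth to him. She therefore faces a public goods problem with private information.

Zhang, Huang, and Zhang [1] solve it in two phases. In Phase I each EU says whether he will take part, and the ET transmits only if all of them agree. In Phase II the agents play the Power And Taxation (PAT) Mechanism or its multi-channel version, MPAT. The main result of [1] is that every Nash equilibrium (NE) of Phase II yields a constrained Lindahl allocation and that participating is weakly dominant.

This result rests on Assumption 1 of [1]: the ET knows the number $K$ of EUs. Citing [3], the authors remark that their four design goals cannot be met together without it. The assumption is demanding, since a passive harvester is hard to detect. The scheme also takes for granted that an EU cannot register twice, although device identifiers are cheap.

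### 1.2 Challenges

When $K$ is unknown, an EU who keeps silent looks like an EU who does not exist. A rule that serves whoever shows up invites free-riding. A rule that waits for a self-reported head count lets a small group trade while the others harvest for free. Rewarding newcomers draws the others out, but it also rewards an incumbent who poses as a newcomer. Two questions follow.

**Question 1.** *What must be added to Phase I to replace the knowledge of $K$?*

**Question 2.** *Can every equilibrium be efficient when agents can both hide and multiply their identities?*

### 1.3 Solution Approach and Contributions

We replace the head count by a statistic that the ET announces herself and that changes when a paying EU leaves. Payments made only off equilibrium force her to announce it correctly. Our contributions are as follows.

- *One Bit Replaces the Head Count:* With authentic identities, the ET announces the parity of the number of participants. This recovers the conclusions of [1] without Assumption 1 and also removes the equilibria in which EUs opt out (Theorem 1). The only addition is her bit if a bound on utilities is known; otherwise each EU also sends one number. With no addition, the task is impossible (Theorem 2).

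- *False Names:* Our main result (Theorem 3) is a mechanism that uses no information about the instance and lets each EU send any finite number of messages, including none. It is balanced at every profile. All of its correlated equilibria with integrable payoffs, and not only its pure NEs, give a Lindahl allocation almost surely.

- *Distributed Algorithm:* An approximate NE is reached by a procedure in which the ET uses only the sum of the EUs' replies. For Lipschitz marginal utilities, it takes $O(N\log(1/\epsilon))$ iterations on $N$ channels (Theorem 4).

- *A Forging ET:* Suppose that the ET can also use false names. We retain full implementation, and gain immunity to all coalitions, if a deposit may be forfeited off equilibrium or if every EU harvests some power at the optimum (Theorem 5). Some such qualification is unavoidable (Theorem 6).

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Sections 5, 6, and 7 treat authentic identities, forging EUs, and a forging ET. Section 8 concludes, and the Appendix contains all proofs.

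## 2 Related Work

Nash implementation of Lindahl allocations goes back to Hurwicz [4] and Walker [5]. Later mechanisms add dynamic stability [6], [7] and distributed communication [8]. These designs, like PAT, address a given list of agents who all take part. Saijo and Yamato [2], [3] showed that full participation often fails when agents may opt out in a first stage. Theorem 2 is a result of their type, and Theorem 1 shows that it depends on what can be said in that stage. For unknown $K$, the appendix of [1] sketches a repeated game in which EUs monitor their neighbors, but states no theorem.

Our mechanisms borrow two ideas. The first is to provide the good only when self-declared shares add up, as in Corchón and Wilkie [9], who implement ratio equilibria for a known cost function. Van Essen and Walker [10] give a related mechanism whose strong NEs are Lindahl allocations. The second is to pay contributors when provision fails, as in Tabarrok's dominant assurance contracts [11] and Zubrickas's refund bonuses [12] for a project of known cost. Some of these rules can be written without reference to the population size. To our knowledge, none has been shown to implement Lindahl allocations with a private cost function and false names.

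False names were studied in auctions by Yokoo, Sakurai, and Matsubara [13]. For an *excludable* public good, Mazorra [14] bounds the social cost attainable under false names, and his guarantees are approximate. We obtain exact efficiency for a non-excludable good by working, as [1] does, with equilibrium instead of dominant-strategy truthfulness.

Banerjee, Chen, and Sun [15] implement Maskin-monotonic rules in correlated equilibrium when the designer knows the agents and a finite set of states. Their mechanism is finite, and ours is not. Our unbounded weights and arbitrarily small deposits are relatives of Maskin's integer game [16], and they are open to Jackson's criticism of such devices [17].

## 3 System Model and Problem Formulation

### 3.1 System Model

*ET and EUs:* Agent $0$ is the ET ("she"). The EUs ("he") form a finite set $\mathcal K$ with $K=|\mathcal K|\ge2$. The ET's power vector must lie in
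$$\mathcal P=\Big\{p\in\mathbb R_+^N:\ \sum_n p_n\le P_{\max},\ \ p_n\le P_{{\rm peak},n}\ \ \forall n\Big\},$$
where all limits are positive. Her cost $C$ is increasing, convex, and continuously differentiable. We put $v_0(p)=-C(p)$ on $\mathcal P$ and, as in [1], $v_0(p)=-\infty$ elsewhere.

*Utilities:* EU $k$ has channel gains $h_k\in\mathbb R_+^N$ and utility $v_k(p)=U_k(h_k\cdot p)$. The function $U_k$ is continuous, increasing, and strictly concave on $[0,\infty)$, and differentiable on $(0,\infty)$. We normalize $U_k(0)=C(0)=0$. An agent who pays the tax $t_k$ has payoff $J_k=v_k(p)-t_k$.

*Population:* An *instance* consists of $\mathcal K$, the utilities, $C$, and $\mathcal P$. Unless stated otherwise, a mechanism must be the same for all instances. The ET always sends a message. An EU may remain *silent*, in which case the mechanism neither sees nor taxes him, and he still receives $v_k(p)$. An agent who uses *false names* sends several messages and pays the sum of their taxes.

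### 3.2 Example Model

**Example 1.** Let $N=1$, $v_k(p)=2\sqrt p$, and $C(p)=p$, with power limits of at least $K^2$. The optimal power is $K^2$, and so is the optimal welfare. Suppose that we simply apply Lindahl taxes to the $s$ EUs who show up. The power is then $s^2$, each participant has payoff $s$, and each silent EU has payoff $2s$. A participant gains by leaving whenever $s>2$. Equilibrium welfare is thus at most $4K-4$, which is under $4\%$ of the optimum when $K=100$.

### 3.3 Problem Formulation

The goal is to solve the Social Welfare Maximization (SWM) Problem
$$SW^*=\max_{p\in\mathcal P}SW(p),\qquad SW(p)=\sum_{k\in\mathcal K}v_k(p)-C(p),$$
in which the sum includes any silent EUs.

A *correlated equilibrium* (CE) is a Borel distribution over message profiles with two properties. First, every payoff is integrable. Second, no agent raises his expected payoff by replacing his message $m_k$ with $\phi(m_k)$, for any Borel map $\phi$ for which this expectation is defined. Pure NEs, and mixed NEs with integrable payoffs, are special cases. Allowing only constant maps gives the larger class of *coarse* CEs.

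As in [1], we read an equilibrium as a rest point of a message exchange. Messages, including silence, are chosen simultaneously within a phase, and nobody can commit to one in advance.

### 3.4 Desirable Mechanism Properties

We require an equilibrium to exist, and we require (E1)–(E3) at every equilibrium.

- (E1) **Efficiency:** The power solves the SWM Problem.
- (E2) **Incentive compatibility:** On each channel in use, each EU's tax rate equals his marginal utility.
- (E3) **Voluntary participation:** Every agent has a nonnegative payoff. Since silence is an available action, no EU gains by free-riding either.
- (E4) **Budget balance:** The taxes sum to zero at every message profile.

## 4 Constrained Lindahl Allocation Scheme

Write $\nabla v_k(p)=U_k'(h_k\cdot p)h_k$, where $U_k'(0)$ is the right derivative and $\nabla v_k=0$ if $h_k=0$.

**Definition 1** ([1]). A *constrained Lindahl allocation* consists of a solution $p^o$ of the SWM Problem and the taxes $t_k=R_k^*\cdot p^o$, where $R_k^*=\nabla v_k(p^o)$ for $k\in\mathcal K$ and $R_0^*=-\sum_{k\in\mathcal K}R_k^*$.

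We call it a Lindahl allocation for short. The next lemma collects standard facts, largely contained in [1]. We prove it in Appendix A.1 to cover boundary optima.

**Lemma 1.**

1. *The rates $R_k^*$ are finite, and $p^o$ maximizes $v_k(p)-R_k^*\cdot p$ over $\mathbb R_+^N$ for every agent $k$.*
2. *Suppose that $b_0+\sum_{k\in\mathcal K}b_k=0$ and that $\hat p$ maximizes $v_k(p)-b_k\cdot p$ over $\mathbb R_+^N$ for every agent $k$. Then $\hat p$ and the taxes $b_k\cdot\hat p$ form a Lindahl allocation, and $b_{k,n}=R_{k,n}^*$ whenever $\hat p_n>0$.*
3. *The Lindahl payoff $L_k=v_k(p^o)-R_k^*\cdot p^o$ is nonnegative and does not depend on the choice of $p^o$. For an EU, $L_k>0$ if and only if $h_k\cdot p^o>0$.*

We call an instance *fully served* if $h_k\cdot p^o>0$ for every EU.

## 5 Mechanism for Authentic Identities

In this section each EU has one identity, and we keep the two-phase timing of [1].

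### 5.1 Two-Phase Parity Scheme

Phase II may be any balanced mechanism with the following property: for every set $S$ of at least two EUs, it has a pure NE, and each pure NE yields a Lindahl allocation for $S$. Proposition 2 of [1] states this for MPAT. Mechanism 2 below also qualifies.

**Mechanism 1** (Parity Scheme).

- **The message space:** The ET sends a bit $a\in\{0,1\}$. Each EU stays silent or joins with a *claim* $\mu_k>0$. The set $S$ of joiners is then made public.
- **The outcome function:**
  - If $|S|\not\equiv a\pmod 2$, then $p=0$ and the ET pays each joiner his claim.
  - If $|S|\equiv a$ and $|S|\le1$, then $p=0$ and a lone joiner receives half of his claim from the ET.
  - If $|S|\equiv a$ and $|S|\ge2$, no claim is paid, and the ET and $S$ play Phase II.

Let $V_k=\max_{\mathcal P}v_k$. With *free claims*, each EU chooses $\mu_k$. With *fixed claims*, the designer knows a number $M>\max_kV_k$ and sets every $\mu_k=M$. In the second version, an EU's Phase I message is the same single bit as in [1].

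### 5.2 Properties of the Parity Scheme

Selecting a pure NE of Phase II after each Phase I history, in a measurable way, turns Phase I into a simultaneous game.

**Theorem 1** (Participation without a Head Count). *Mechanism 1 satisfies (E4). For every instance and every such selection, the following hold.*

1. *With free or fixed claims, joining with a claim above $V_k$ weakly dominates silence for EU $k$.*
2. *With free or fixed claims, a pure subgame perfect equilibrium (SPE) exists. In every pure SPE, all EUs join, no claim is paid, and the outcome is a Lindahl allocation for $\mathcal K$.*
3. *With free claims, the same outcome occurs almost surely in every coarse CE of Phase I.*

The proof is in Appendix A.2. An EU's decision always flips the parity. If joining breaks the match, he collects more than any free ride is worth. If joining creates the match, silence would have left him with nothing. Because this reasoning does not depend on the ET's bit, one observation of $S$ tells her what to announce.

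In the all-or-none scheme of [1], two refusals sustain each other, and that equilibrium has to be discarded by weak dominance. Theorem 1 needs no such refinement.

We next show that the ET's bit cannot be dropped. Call a two-phase scheme *bare* if its Phase I consists only of the EUs' decisions to join or stay silent. The ET and the joiners $S$ then play an arbitrary balanced game whose rules depend only on $S$.

**Theorem 2** (One Bit Is Necessary). *For every bare scheme, some instance either has no pure SPE or has a pure SPE that violates (E1) or (E3). This holds even if $N=1$, $K\le4$, and the designer knows the utilities, the cost, and the power limits.*

The proof is in Appendix A.3. The remark in [1] is therefore correct for bare schemes, and it fails once one more bit is sent.

## 6 Nash Mechanism for False Names

Mechanism 1 breaks down if an EU can register twice, because he can then spoil the parity and collect claims. We now allow each EU any finite number of identities. The ET has only her own.

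### 6.1 Nash Mechanism

We replace the parity by the sum of the prices that the EUs offer. This sum changes when a paying EU leaves, but not when he splits his offer among several names.

**Mechanism 2** (Pledge And Forecast, PAF).

- **The message space:** The ET sends a *call* $(\gamma_0,w_0,f_0,d_0)$. Each EU sends a finite, possibly empty, list of *tickets* $(\gamma_j,w_j,f_j,d_j,b_j)$. Here $\gamma\in\mathbb R_+^N$ is a power proposal, $w>0$ is its weight, $f\in\mathbb R_+^N$ is a forecast, $d>0$ is a deposit, and $b\in\mathbb R_+^N$ is a pledged tax rate.

- **The outcome function:** Let $B=\sum_jb_j$ be the total pledge. The profile *clears* if $f_0=B$. In that case
$$p=\frac{w_0\gamma_0+\sum_jw_j\gamma_j}{w_0+\sum_jw_j},$$
and each ticket $j$ pays $b_j\cdot p$ to the ET. Otherwise $p=0$ and no pledge is collected.

- **The deposits:** Each ticket with $f_j\ne B$ pays $d_j$ to the ET. If there is at least one ticket and no ticket has $f_j=f_0$, the ET pays $d_0$, which the tickets share equally.

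A deposit is a contingent payment and costs nothing when it is not triggered. Messages have $O(N)$ entries, and the rule has no parameters.

### 6.2 Properties of the PAF Mechanism

**Theorem 3** (Implementation under Silence and False Names). *The PAF Mechanism satisfies (E4). For every instance, the following hold.*

1. *Every Lindahl allocation is the outcome of a pure NE in which each EU sends one ticket.*
2. *In every CE, almost surely, the profile clears, no deposit is paid, and the outcome is a Lindahl allocation for $\mathcal K$. Moreover, every EU with $h_k\ne0$ sends a ticket, and each EU's total pledge equals his marginal utility on every channel in use.*

*In particular, (E1)–(E3) hold almost surely in every CE.*

The proof is in Appendix A.4. Three features of the mechanism drive it.

First, an EU who withdraws or lowers his pledge shuts the transmitter down. This is the threat behind the all-or-none scheme, now obtained without counting anyone.

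Second, a hidden EU can enter with a zero pledge and pull the power toward his own proposal at no charge. An outcome that ignores him is therefore not an equilibrium. An incumbent gains nothing from the same move under a false name, because his original pledge is charged on the new power.

Third, the ET is penalized only if *no* ticket agrees with her. Since $K\ge2$, a single EU cannot trigger this penalty from equilibrium. It still rules out the equilibria in which she asks for too much and nobody pays.

### 6.3 Distributed Algorithm to Achieve the NE

Algorithm 1 asks the EUs for marginal utilities, as in the planning procedure of Drèze and de la Vallée Poussin [18]. It updates the power by the classical center-of-gravity method [19], which is bisection when $N=1$.

**Algorithm 1** (D-PAF). Fix $\epsilon>0$ and set $Q_1=\mathcal P$. For $\tau=1,2,\dots$:

1. The ET broadcasts the centroid $p(\tau)$ of $Q_\tau$.
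2. Each EU replies with $b_k(\tau)=\nabla v_k(p(\tau))$. The ET records the sum $B(\tau)$.
3. The ET computes her forgone profit
$$G(\tau)=\max_{p\in\mathcal P}\{B(\tau)\cdot p-C(p)\}-\{B(\tau)\cdot p(\tau)-C(p(\tau))\}.$$
4. If $G(\tau)\le\epsilon$, she announces $B(\tau)$ and the algorithm stops. Every agent submits the proposal $p(\tau)$ and the forecast $B(\tau)$ with unit weight and deposit, and EU $k$ pledges $b_k(\tau)$.
5. Otherwise she sets $Q_{\tau+1}=\{p\in Q_\tau:(B(\tau)-\nabla C(p(\tau)))\cdot(p-p(\tau))\ge0\}$.

### 6.4 Convergence of the D-PAF Algorithm

Let $D$ be the diameter of $\mathcal P$, and let $\Delta=SW^*-\min_{\mathcal P}SW$.

**Theorem 4.** *Algorithm 1 stops on every instance. At its final profile, no EU can gain by any deviation, the ET can gain at most $\epsilon$, and the welfare is at least $SW^*-\epsilon$. If $\sum_{k\in\mathcal K}\nabla v_k$ is $\Lambda$-Lipschitz on $\mathcal P$, the number of iterations is at most*
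$$1+3N\ln\max\Big\{1,\ \frac{2\Delta}{\epsilon},\ \frac{2\Delta\Lambda D^2}{\epsilon^2}\Big\}.$$

The proof is in Appendix A.5. The bound counts rounds of communication, and no agent needs to know $K$. As with the algorithms of [1], the incentive guarantee concerns the final profile. We do not claim that following the iteration is optimal for an EU who manipulates it from the start. Such an EU can imitate a negligible utility, both here and in [1].

## 7 Extension to a Forging ET

An ET who can submit tickets could agree with her own forecast and so escape her penalty. We therefore simplify the deposit rule.

**Mechanism 3.** Tickets have the form $(\gamma_j,w_j,b_j)$, and any agent, including the ET, may send a finite list of them. The call, the power, and the pledge payments are as in Mechanism 2. If the profile does not clear, one of two rules applies.

- **Forfeit:** The ET pays $d_0$ to an outside party.
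- **Rebate:** The ET pays $d_0$ in equal shares to the tickets, if there are any.

The Rebate rule satisfies (E4). The Forfeit rule never runs a deficit, and it is balanced whenever the profile clears.

**Theorem 5.** *Under either rule and for every instance, every CE of Mechanism 3 almost surely clears and yields a Lindahl allocation. Conversely, every Lindahl allocation is the outcome of a pure NE from which no coalition can raise its total payoff. This converse holds for all instances under the Forfeit rule, and for fully served instances under the Rebate rule.*

The proof is in Appendix A.6. Each rule gives up something, and no mechanism avoids both losses. Call a mechanism *open* if it maps a call and a finite multiset of tickets, drawn from arbitrary sets, to a power vector in $\mathbb R_+^N$ and a tax for each message, without regard to who sent which ticket. Any agent may send any tickets.

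**Theorem 6.** *Fix $K\ge2$, which the designer may know. For every open mechanism that satisfies (E4), some single-channel instance with $K$ EUs either has no pure NE or has a pure NE that violates (E1) or (E3).*

The proof, in Appendix A.7, has the ET impersonate all but one of the EUs of an economy in which zero power is optimal.

## 8 Conclusion

Efficient and voluntary provision of wireless power does not require knowing how many EUs there are. With authentic identities and a known bound on utilities, one extra bit is necessary and sufficient. With forging EUs, a balanced mechanism implements the Lindahl allocations in all correlated equilibria. With a forging ET, one must relax either off-equilibrium balance or the set of instances.

The false-name mechanisms rely on exact matching and on non-compact message sets, and their outcomes away from equilibrium may be infeasible or costly for the ET. We leave open whether a continuous mechanism with compact message sets can give the guarantee of Theorem 3.

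## Appendix A: Proofs

### A.1 Proof of Lemma 1

*Part 1.* Take $x\in\mathcal P$ with all entries positive. Suppose that some EU has $h_k\ne0$, $h_k\cdot p^o=0$, and $U_k'(0)=\infty$. Then the derivative of $SW$ at $p^o$ in the direction $x-p^o$ is $+\infty$, contradicting optimality. Hence all rates are finite.

Concavity gives $v_k(p)\le v_k(p^o)+R_k^*\cdot(p-p^o)$, which is the claim for an EU. Optimality gives $(-R_0^*-\nabla C(p^o))\cdot(p-p^o)\le0$ for all $p\in\mathcal P$. Together with the convexity of $C$, this is the claim for the ET.

*Part 2.* The ET's condition forces $\hat p\in\mathcal P$. Adding the agents' inequalities gives $SW(\hat p)\ge SW(p)$ on $\mathcal P$. Let $\hat p_n>0$ and $k\in\mathcal K$. Either $h_{k,n}=0$ or $h_k\cdot\hat p>0$, so $v_k$ is differentiable in $p_n$ at $\hat p$. The first-order condition gives $b_{k,n}=R^*_{k,n}$. Summing over the EUs gives the same equality for the ET. Thus $b_k\cdot\hat p=R_k^*\cdot\hat p$ for every agent.

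*Part 3.* Comparing $p^o$ with $p=0$ in Part 1 gives $L_k\ge0$. The received power $z_k=h_k\cdot p^o$ is the same at all optima, since otherwise the midpoint of two optima would be strictly better. For an EU, $L_k=0$ if $z_k=0$. If $z_k>0$, then $L_k=U_k(z_k)-z_kU_k'(z_k)>0$ by strict concavity. Finally, $L_0=SW^*-\sum_{k\in\mathcal K}L_k$. ∎

### A.2 Proof of Theorem 1

Claims are transfers between agents, so (E4) holds. By Lemma 1, every player of Phase II has a nonnegative payoff. A silent EU $k$ never receives more than $V_k$.

*Part 1.* Fix the other messages. If joining makes the parity wrong, EU $k$ receives $\mu_k>V_k$, which is strictly more than silence gives. If joining makes the parity right, he receives $\mu_k/2$ or a Phase II payoff, while silence gives zero.

*Part 2.* Let all EUs join and let $a\equiv K$. An EU who leaves receives $0\le L_k$. One who changes his claim still receives $L_k$, by Lemma 1. If the ET changes her bit, her payoff is negative. This is therefore an SPE.

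Now take any pure SPE. If the parity is wrong and $S\ne\emptyset$, the ET gains by changing her bit: she then pays only half of a lone claim, or reaches Phase II. If the parity is wrong and $S=\emptyset$, an EU gains by joining alone. Hence the parity is right. A silent EU would then gain strictly by joining with a claim above $V_k$. Thus $S=\mathcal K$, and Phase II gives a Lindahl allocation.

*Part 3.* Let $S$ and $a$ be drawn from a coarse CE. Let $E_k$ be the event that $|S\cup\{k\}|=1$ or $|S\cup\{k\}|\not\equiv a$. By always joining with claim $\mu$, EU $k$ earns at least $\mu\Pr(E_k)/2$ in expectation. His equilibrium payoff is finite and $\mu$ is arbitrary, so $\Pr(E_k)=0$.

Almost surely, no $E_k$ occurs. This excludes $S=\emptyset$. If $j\in S$ and $k\notin S$, it would give $|S|\equiv a\equiv|S|+1$, which is impossible. Hence $S=\mathcal K$ and $a\equiv K$. ∎

### A.3 Proof of Theorem 2

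Use Example 1 with $\mathcal P=[0,16]$ and populations of two, three, or four EUs. Suppose that each of these instances has a pure SPE and that all pure SPEs satisfy (E1) and (E3). The equilibrium power with $K$ EUs is then $K^2$.

For $K\in\{3,4\}$, all EUs join in every pure SPE. Indeed, if EU $j$ were silent, we could delete him and every subgame in which he joins. What remains is an SPE for the other $K-1$ EUs with power $K^2$, contradicting (E1).

Take a pure SPE $\sigma$ for a set $\mathcal K$ of four EUs. The payoffs sum to $16$ and the ET's is nonnegative, so some EU $j$ receives at most $4$. Take a pure SPE $\sigma'$ for $\mathcal K\setminus\{j\}$, whose power is $9$.

Define a profile for $\mathcal K$ as follows. EU $j$ is silent and the others join. Play follows $\sigma'$ in the subgames without $j$, and $\sigma$ in the subgames with $j$. Each Phase II subgame is in equilibrium, because its rules and its players' payoffs do not depend on who is silent. The three joiners face the same choices as under $\sigma'$. EU $j$ receives $2\sqrt9=6$, and would receive at most $4$ by joining. This is a pure SPE with power $9\ne16$, a contradiction. ∎

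### A.4 Proof of Theorem 3

Every payment goes from one agent to another, so (E4) holds. From here on, $b_k$ denotes the sum of EU $k$'s pledges, which is zero if he is silent.

#### A.4.1 Existence

Fix a Lindahl allocation. Let every agent propose $p^o$ and forecast $-R_0^*$, with unit weight and deposit. Let EU $k$ send one ticket with pledge $R_k^*$. The profile clears and gives the allocation.

Suppose that EU $k$ sends any other list. Another EU's ticket still has the forecast $f_0$, so the ET's deposit is not paid. If the profile does not clear, his payoff is at most $0\le L_k$. If it clears, his pledges sum to $R_k^*$, so his payoff is at most $v_k(p)-R_k^*\cdot p\le L_k$ by Lemma 1.

Suppose that the ET deviates. This does not change $B$, so she collects no deposit. Her payoff is at most $0\le L_0$ if the profile does not clear, and at most $v_0(p)-R_0^*\cdot p\le L_0$ if it does.

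#### A.4.2 Every CE Clears

Fix a CE. The ET's payoff is integrable, so $p\in\mathcal P$ almost surely. Let $\Omega>0$ be the total weight in the profile.

An agent who halves all of his deposits halves what he pays in deposits and changes nothing else. Hence no deposit is paid, almost surely. Whenever there is a ticket, all tickets therefore forecast $B$ and some ticket forecasts $f_0$, so the profile clears.

It remains to exclude the event $E$ that there is no ticket and $f_0\ne0$. Fix an EU $k$. Whenever he would be silent, let him instead send one ticket with $\gamma=f=b=0$ and $w=d=\eta$.

On $E$, he receives $d_0$ and pays nothing. Off $E$, the profile still clears, the power is multiplied by $\Omega/(\Omega+\eta)$, and he pays at most $\eta$. Since $v_k$ is continuous and bounded on $\mathcal P$, his expected loss off $E$ tends to zero as $\eta\to0$. If $\Pr(E)>0$, then $\mathbb E[d_0\mathbf 1_E]>0$ and the deviation is profitable for small $\eta$. Hence $\Pr(E)=0$.

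#### A.4.3 Every Agent Is at His Optimum

Put $b_0=-f_0$ and $\pi_k(y)=v_k(y)-b_k\cdot y$. For every agent, $b_k$ is a function of his own message $m_k$. Almost surely,
$$b_0+\sum_{k\in\mathcal K}b_k=0\qquad\text{and}\qquad J_k=\pi_k(p).$$
Let $X_0=\mathcal P$, and let $X_k=\mathbb R_+^N$ for the EUs.

Fix an agent $k$, a point $x\in X_k$, a number $r>0$, and a Borel set $A$ of his messages on which $b_k$ is bounded. When $m_k\in A$, let him add weight $r$ at $x$ as follows.

- In the call, or in his first ticket, he replaces $(\gamma,w)$ by $\big(\frac{w\gamma+rx}{w+r},\,w+r\big)$.
- If he is silent, he sends the ticket $(\gamma,w,f,d,b)=(x,r,0,1/r,0)$.

The profile still clears, $b_k$ is unchanged, and he pays at most $1/r$ in deposits. The power becomes $(1-\lambda)p+\lambda x\in X_k$, where $\lambda=r/(\Omega+r)$. By the concavity of $\pi_k$, his gain on $A$ is at least $\lambda(\pi_k(x)-\pi_k(p))-1/r$.

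The difference $\pi_k(x)-\pi_k(p)$ is bounded on $A$, and $\lambda\to1$ pointwise as $r\to\infty$. The CE condition and dominated convergence give
$$\mathbb E\big[\mathbf 1_A(\pi_k(x)-\pi_k(p))\big]\le0.$$
Since $A$ is arbitrary, $\mathbb E[\pi_k(p)\mid m_k]\ge\pi_k(x)$ almost surely. Letting $x$ range over a countable dense subset of $X_k$ and using continuity, we obtain
$$\mathbb E[\pi_k(p)\mid m_k]\ \ge\ \sup_{X_k}\pi_k\quad\text{almost surely.}$$
The right side is a function of $m_k$ and is at least $\pi_k(p)$. Therefore $\pi_k(p)=\sup_{X_k}\pi_k$ almost surely.

This holds for every agent, so Part 2 of Lemma 1 gives the Lindahl allocation and the statement about pledges. Part 3 gives nonnegative payoffs. Finally, if $h_k\ne0$, then $v_k$ has no maximizer on $\mathbb R_+^N$. Hence $b_k\ne0$, and EU $k$ is not silent. ∎

### A.5 Proof of Theorem 4

Each $Q_\tau$ is a convex body, so $p(\tau)$ is interior to $\mathcal P$ and the replies are finite. If $B(\tau)=\nabla C(p(\tau))$, then $G(\tau)=0$ and the algorithm stops. Every cut is therefore by a proper half-space.

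*The final profile.* The point $p(\tau)$ maximizes $v_k(p)-b_k(\tau)\cdot p$, and the maximum is nonnegative. The argument of Section A.4.1 then shows that no EU can gain and that the ET can gain at most $G(\tau)$. By concavity,
$$SW(p)-SW(p(\tau))\le B(\tau)\cdot(p-p(\tau))-C(p)+C(p(\tau))\le G(\tau)\qquad\text{for all }p\in\mathcal P.$$

*Termination.* We follow the standard analysis [19]. Grünbaum's theorem [20] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Suppose that $T\ge1$ cuts are made, and take $\eta$ with $(1-1/e)^{T/N}<\eta\le1$.

The set $(1-\eta)p^o+\eta\mathcal P$ has a larger volume than $Q_{T+1}$. One of its points $y$ is thus removed at some iteration $\tau\le T$. Concavity gives $SW(p(\tau))\ge SW(y)\ge SW^*-\eta\Delta$. Hence
$$\min_{\tau\le T}\big(SW^*-SW(p(\tau))\big)\le\Delta(1-1/e)^{T/N}.\tag{1}$$

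If the algorithm never stopped, (1) and compactness would give a sequence of iterates converging to an optimum $p^o$. Each $U_k'$ is continuous wherever it is finite, so the corresponding sums $B(\tau)$ would converge to $-R_0^*$. By Lemma 1, the corresponding values $G(\tau)$ would tend to zero, a contradiction.

*The rate.* Suppose that $G(\tau)>\epsilon$, and let $x$ attain the maximum in Step 3. For $\eta\in[0,1]$, the Lipschitz bound and the convexity of $C$ give
$$SW^*\ge SW\big(p(\tau)+\eta(x-p(\tau))\big)\ge SW(p(\tau))+\eta G(\tau)-\tfrac12\Lambda D^2\eta^2.$$
Choosing $\eta=\min\{1,\epsilon/(\Lambda D^2)\}$ shows that
$$SW^*-SW(p(\tau))>\delta:=\min\Big\{\frac\epsilon2,\ \frac{\epsilon^2}{2\Lambda D^2}\Big\}.$$
Since $-\ln(1-1/e)>1/3$, inequality (1) shows that making $T\ge1$ cuts requires $T<3N\ln(\Delta/\delta)$. ∎

### A.6 Proof of Theorem 5

*Every CE clears.* As before, $p\in\mathcal P$ almost surely. Let $E$ be the event that the profile does not clear. Under the Forfeit rule, the ET gains by halving $d_0$ unless $\Pr(E)=0$.

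Under the Rebate rule, the same deviation shows that, almost surely on $E$, no EU holds a ticket. Let a fixed EU send the ticket $(\gamma,w,b)=(0,\eta,0)$ whenever he would be silent. On $E$ he receives a positive share of $d_0$ that does not depend on $\eta$. Off $E$ his expected loss tends to zero with $\eta$, as in Section A.4.2. Hence $\Pr(E)=0$.

*Every CE is Lindahl.* Let $b_0$ be the sum of the ET's own pledges minus $f_0$. This is a function of her message. When the profile clears, $b_0+\sum_{k\in\mathcal K}b_k=0$ and her payoff is $v_0(p)-b_0\cdot p$. Section A.4.3 now applies, with a silent EU sending $(\gamma,w,b)=(x,r,0)$.

*Coalitions.* Use the proposals, weights, pledges, and ET's forecast of Section A.4.1. Under the Rebate rule, take $0<d_0\le\min_{k\in\mathcal K}L_k$, which is possible for a fully served instance by Lemma 1.

Let a nonempty coalition $\mathcal T\subseteq\mathcal K\cup\{0\}$ deviate, and suppose first that the new profile clears. If $0\notin\mathcal T$, the coalition's pledges must sum to $\sum_{k\in\mathcal T}R_k^*$. If $0\in\mathcal T$, its net receipts are $\sum_{k\notin\mathcal T}R_k^*\cdot p=-\sum_{k\in\mathcal T}R_k^*\cdot p$. In both cases its total payoff is
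$$\sum_{k\in\mathcal T}\big(v_k(p)-R_k^*\cdot p\big)\le\sum_{k\in\mathcal T}L_k.$$

Suppose instead that the profile does not clear. The total payoff is at most zero under the Forfeit rule, and also under the Rebate rule if $0\in\mathcal T$. In the remaining case it is at most $d_0\le\sum_{k\in\mathcal T}L_k$. ∎

### A.7 Proof of Theorem 6

Let $\mathcal P=[0,1]$ and $v_k(p)=\ln(1+p)$ for all $K$ EUs. The *expensive* instance has $C(p)=Kp$, and its only optimum is $p=0$. The *cheap* instance has $C(p)=p$, and $p=0$ is not optimal there because $K\ge2$.

Suppose that the expensive instance has a pure NE satisfying (E1) and (E3), since otherwise we are done. Its power is zero. By (E3) no agent pays a positive tax, so by (E4) all taxes and payoffs are zero.

Let $m_0$ be the call in this NE, and let $Y$ be the multiset of all tickets not sent by EU 1. Against $(m_0,Y)$, no list of tickets gives EU 1 a positive payoff. Applied to the empty list, this shows that $(m_0,Y)$ alone produces zero power.

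In the cheap instance, let the ET send $m_0$ and all of $Y$, and let every EU be silent. The power is zero. Whatever the ET sends, she owns every message, so her net tax is zero by (E4) and her payoff is at most zero. She therefore cannot gain. An EU who sends a list receives exactly what EU 1 would have received from that list in the expensive instance, which is at most zero. This profile is a pure NE that violates (E1). ∎
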